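\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\relu}{ReLU}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\err}{\mathbf{e}}
\newcommand{\dir}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Provable Training of a $\relu$ Gate via a Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Karmakar and Mukherjee showed that a label-thresholded variant of mini-batch S.G.D.\ recovers the weight of a $\relu$ gate at a linear rate from realizable data, and recovers it approximately under an online data-poisoning attack. We give a short and self-contained proof of both parts of their theorem.

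The triangle inequality bounds the distance to the true weight by a scalar random recursion. One estimate on the multiplier of this recursion settles the realizable case, and a two-line induction controls the attack. We keep the original hypotheses, step-sizes, accuracy and dependence on the mini-batch size. The proof also shows that the attack leaves the contraction factor unchanged, and that the smallest attainable error does not depend on the confidence level.
\end{abstract}

\end{frontmatter}

{\small \tableofcontents}

\section{Introduction}

Training a neural net means minimizing a risk that is usually non-convex and is seen only through samples. Much of the theory of this problem concerns very wide nets, which behave like kernel methods \cite{jacot}. At the other extreme is a single $\relu$ gate, for which the problem reads
\[
\min_{\w\in\R^n}\ \E_{(\x,y)}\Big[\big(\relu(\w^\top\x)-y\big)^2\Big],\qquad \relu(u)=\max\{0,u\}.
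\]
Even here there are hardness results for arbitrary labels \cite{goel}. Guarantees for gradient methods come with Gaussian inputs \cite{soltanolkotabi} or with other conditions on the data, see \cite{frei}.

Karmakar and Mukherjee \cite{KM} studied a modification of Stochastic Gradient Descent (S.G.D.) that discards samples with small labels and takes a linear regression step on the others. Their main result, \cite[Theorem 3.1]{KM}, needs only a fourth moment and a non-degeneracy condition on the inputs. It gives exact recovery at a linear rate from clean labels. When an adversary perturbs the labels, it gives recovery up to an error proportional to the size and the probability of the perturbation. In this paper we give a simpler proof of that theorem.

\subsection{A summary of the results}

Our results fall into three groups.

{\it Firstly,} Theorem \ref{thm:main} bounds the root-mean-square error by a geometrically decaying term plus a radius $s$, which may be any positive solution of one quadratic inequality. Its proof takes about a page and covers clean and poisoned labels at every mini-batch size.

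{\it Secondly,} in Section \ref{sec:constants} we obtain \cite[Theorem 3.1]{KM} by checking that the constants given there satisfy this inequality.

{\it Lastly,} the accuracy displayed in \cite{KM} is the endpoint of the open range in which the step-size of \cite{KM} is defined. In Section \ref{sec:floor} we show that the same scalar recursion reaches this endpoint and goes below it.

\subsection{Comparison to existing literature}

The proof in \cite{KM} expands the squared error after a poisoned update. This produces a double sum over the mini-batch in which the perturbations are mixed with the current error. Each type of term is estimated separately, three applications of Young's inequality remove the mixed terms, and two auxiliary lemmas solve the resulting recursions. The same scheme is used in \cite{KMP} for a different algorithm on depth-$2$ nets with symmetric inputs. We know of no other proof of the theorem. General analyses of biased S.G.D., such as \cite{AS}, also give convergence to a neighbourhood of the optimum, but they take bounds on the bias and the noise of the update as hypotheses.

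We instead separate the attack from the update by the triangle inequality, before taking any expectation. The second moment of the poisoned update is then never computed. The mini-batch enters only through two scalar averages, no mixed moment has to be estimated, and no recursion lemma is needed.

Several ingredients are borrowed. The algorithm and the comparison \eqref{eq:sandwich} of indicators are from \cite{KM}, where the first version of the algorithm \cite{thesis} is credited to insights of D.~Dadush. Viewing least squares S.G.D.\ as a random affine recursion is standard, see \cite{GSZ}, and \cite{KMtails} notes that the present algorithm has this form on realizable data. Splitting the solution into an initial part and a noise part is the usual bias--variance decomposition, as in \cite{jain}. The mean-square contraction and the shape of our bound parallel the analysis of the randomized Kaczmarz method \cite{SV,needell}. Finding the second moment of a scalar affine recursion from its first moment is classical for i.i.d.\ coefficients \cite{vervaat}. What we add is the choice of multiplier \eqref{eq:M} and the inequality \eqref{eq:amgm}, which make that last step work against an adaptive adversary.

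\section{Learning a ReLU gate from clean and from poisoned labels}\label{sec:main}

Fix a distribution $\mathcal D$ on $\R^n$, an unknown weight $\w_*\in\R^n$, an attack probability $\beta:\R^n\to[0,1]$ and an attack bound $\theta_*\ge0$. Algorithm \ref{alg} describes the learner and the label oracle of \cite{KM}.

\begin{algorithm}[H]
\caption{Label-thresholded mini-batch S.G.D.\ \cite{KM}}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} Any $\w_1\in\R^n$, a step-size $\eta>0$ and a mini-batch size $b$
\For{$t=1,2,\ldots$}
\State Draw fresh samples $\x_{t_1},\ldots,\x_{t_b}$ from $\mathcal D$
\State The oracle tosses coins $\alpha_{t_i}\in\{0,1\}$ with $\mathbb P[\alpha_{t_i}=1\mid\x_{t_i}]=\beta(\x_{t_i})$
\State The oracle picks $\xi_{t_i}\in[-\theta_*,\theta_*]$ and returns $y_{t_i}=\relu(\w_*^\top\x_{t_i})+\alpha_{t_i}\xi_{t_i}$
\State $\w_{t+1}:=\w_t+\frac{\eta}{b}\sum_{i=1}^b\ind{y_{t_i}>\theta_*}\,(y_{t_i}-\w_t^\top\x_{t_i})\,\x_{t_i}$
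\EndFor
\end{algorithmic}
\end{algorithm}

The samples and coins are drawn in the same way in every round, independently of the past. Within a round the pairs $(\x_{t_i},\alpha_{t_i})$ need only be pairwise independent. This is the sense in which ``uncorrelated'' is used in \cite{KM}, where the proof applies it to functions of the samples. The perturbations $\xi_{t_i}$ may depend on the whole past and on all the samples and coins of the current round.

\begin{definition}
For $\x\sim\mathcal D$ let, as in \cite{KM},
\[
a_j:=\E\big[\ind{\w_*^\top\x>0}\norm{\x}^j\big],\qquad
\beta_j:=\E\big[\beta(\x)\ind{\w_*^\top\x>0}\norm{\x}^j\big],\qquad
\lambda:=\lambda_{\min}\Big(\E\big[\ind{\w_*^\top\x>2\theta_*}\x\x^\top\big]\Big).
\]
Our $\lambda$ is the $\lambda_1(\theta_*)$ of \cite{KM}. We also put $R:=\norm{\w_1-\w_*}$ and
\[
A:=\frac{a_4+(b-1)a_2^2}{b},\qquad B:=\frac{\beta_2+(b-1)\beta_1^2}{b},\qquad \rho:=\sqrt{1-2\eta\lambda+\eta^2A}.
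\]
\end{definition}

If $a_4$ is finite then so are $a_j$ and $\beta_j$ for $1\le j\le4$. Since $\lambda\le a_2\le\sqrt A$, the number $\rho$ is real, and $\rho<1$ exactly when $\eta<2\lambda/A$.

\begin{theorem}\label{thm:main}
{\bf (Mean-square recovery of a $\relu$ gate. Proof in \ref{app:main}.)}

Suppose that $a_4<\infty$ and $\lambda>0$, and run Algorithm \ref{alg} from any $\w_1$ with $0<\eta<2\lambda/A$.

{\bf Case I : Realizable labels, $\theta_*=0$.} Let $s=0$.

{\bf Case II : Poisoned labels, $\theta_*>0$.} Let $s>0$ be any number with
\begin{equation}\label{eq:cond}
2\theta_*\beta_1 s+\eta\,(As^2+B\theta_*^2)\le 2\lambda s^2 .
\end{equation}

In both cases, for every $T\ge1$,
\begin{equation}\label{eq:rms}
\sqrt{\E\norm{\w_T-\w_*}^2}\le\rho^{T-1}R+s .
\end{equation}
Hence for $\epsilon>0$ and $\delta\in(0,1)$, as soon as $\rho^{T-1}R\le\epsilon\sqrt\delta-s$ we have
\begin{equation}\label{eq:goal}
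\mathbb P\big[\norm{\w_T-\w_*}^2\le\epsilon^2\big]\ge1-\delta .
\end{equation}
\end{theorem}

\begin{remark} We note three features of Theorem \ref{thm:main}.

{\bf (a)} {\it Larger mini-batches help.} Since $a_2^2\le a_4$ and $\beta_1^2\le\beta_2$, both $A$ and $B$ are non-increasing in $b$. At a fixed step-size, so are $\rho$ and the best available $s$. The choice $\eta=\frac{2\lambda}{(1+\delta_0)A}$ with $\delta_0>0$ gives $\rho^2=1-\frac{4\lambda^2\delta_0}{A(1+\delta_0)^2}$, which is the rate recorded for Case I in \cite[Remark 1(e)]{KM}.

{\bf (b)} {\it The attack does not slow the contraction.} The formula for $\rho$ is the same in both cases, and $\theta_*$ enters it only through $\lambda$. In Case II the factor obtained in \cite{KM} in place of $\rho^2$ is $\rho^2+\eta/K+\eta^2$, with $K$ as in Corollary \ref{cor:KM} below.

{\bf (c)} {\it The error is linear in the attack probability.} Every $s>\theta_*\beta_1/\lambda$ satisfies \eqref{eq:cond} once $\eta$ is small. Applying Minkowski's inequality to each update would give $\sqrt B$ in place of $\beta_1$ here, and for $b=1$ this scales as the square root of the attack probability. The induction in our proof avoids that loss.
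\end{remark}

\subsection{The theorem of Karmakar and Mukherjee}\label{sec:constants}

Below, $O(\cdot)$ hides multiplicative and additive constants that depend only on the contraction factor $\rho$.

\begin{corollary}\label{cor:KM}
{\bf (Theorem 3.1 of \cite{KM}. Proof in \ref{app:KM}.)}

Suppose that $a_4<\infty$ and $\lambda>0$. Let $\w_1\in\R^n$, $\epsilon>0$ and $\delta\in(0,1)$.

{\bf Case I : $\theta_*=0$.} For any $\eta\in(0,2\lambda/A)$, the guarantee \eqref{eq:goal} holds after $T=O\big(\log\frac{R^2}{\epsilon^2\delta}\big)$ iterations.

{\bf Case II : $\theta_*>0$.} Suppose $\beta_1>0$, take any $K>\frac1{2\lambda}$, and set
\begin{gather*}
b_1'=2\lambda-\frac1K,\qquad c_1'=\frac{1+a_4+(1+a_2^2)(b-1)}{b},\\
c_2'=\frac{\beta_3^2+(b-1)(\beta_2a_1)^2+\beta_2+(b-1)\beta_1^2}{\beta_1},\qquad c_3'=K\beta_1^2 .
\end{gather*}
Suppose that
\begin{equation}\label{eq:gamma}
\epsilon^2\delta>\theta_*^2\,\frac{c_3'}{b_1'},\qquad
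\gamma>\frac{\epsilon^2\delta+\theta_*^2c_2'/c_1'}{\epsilon^2\delta-\theta_*^2c_3'/b_1'},\qquad
\eta=\frac{b_1'}{\gamma c_1'} .
\end{equation}
Then \eqref{eq:goal} holds after
\[
T=O\Big(\log\frac{R^2}{\epsilon^2\delta-F}\Big)\ \text{ iterations, where }\ F:=\theta_*^2\cdot\frac{c_2'/c_1'+\gamma\,c_3'/b_1'}{\gamma-1}.
\]
\end{corollary}

The statement in \cite{KM} also asks for $\gamma>b_1'^2/c_1'$, which we do not need. We have kept $c_2'$ as it is printed there, although the recursion derived in \cite{KM} has the denominator $b$ in place of $\beta_1$. Our proof uses only $c_2'\ge B$ and so covers both versions.

\subsection{The smallest attainable error}\label{sec:floor}

In \cite{KM} the first condition in \eqref{eq:gamma} is printed as an equality. At equality the lower bound on $\gamma$ has a zero denominator, and the recursion lemma used in \cite{KM} requires the strict inequality. The next result shows that the accuracy claimed at equality is nevertheless attained.

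\begin{proposition}\label{prop:floor}
{\bf (The error floor does not depend on the confidence. Proof in \ref{app:floor}.)}

Suppose that $\theta_*>0$, $a_4<\infty$ and $\lambda>0$, and let $r_*:=\theta_*\beta_1/\lambda$. Let $\epsilon>r_*$ and $\delta\in(0,1)$. Then for every sufficiently small $\eta$ and every $\w_1$, the guarantee \eqref{eq:goal} holds after $T=O\big(\log\frac{R^2}{(\epsilon-r_*)^2\delta}\big)$ iterations.
\end{proposition}

Since $2\lambda-\frac1K\le K\lambda^2$, the equality $\epsilon^2\delta=\theta_*^2c_3'/b_1'$ implies $\epsilon>\epsilon\sqrt\delta\ge r_*$, so the proposition applies to it.

The threshold $r_*$ cannot be lowered in general. Take $n=1$, $x\equiv1$, $w_*>2\theta_*$, $\beta\equiv1$ and $\xi\equiv\theta_*$. Then $r_*=\theta_*$, and $w_t\to w_*+\theta_*$ for every $\eta\in(0,2)$.

\section{Conclusion}

We have derived the guarantees of \cite{KM} for clean and for poisoned labels from one scalar recursion. The $\relu$ gate enters only through the fact that it is linear on every sample the algorithm keeps. True S.G.D.\ selects samples by the current weight rather than by the label, so it lacks this property. The question raised in \cite{KM}, whether S.G.D.\ has the same guarantees, is therefore not answered by our argument.

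\appendix

\section{Proofs of Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $\err_t:=\w_t-\w_*$, and let $\E_t$ denote expectation conditional on everything before round $t$.

{\bf Reduction to a scalar recursion.} Since $|\xi_{t_i}|\le\theta_*$,
\begin{equation}\label{eq:sandwich}
\ind{\w_*^\top\x_{t_i}>2\theta_*}\le\ind{y_{t_i}>\theta_*}\le\ind{\w_*^\top\x_{t_i}>0}.
\end{equation}
So every sample that is kept has $y_{t_i}=\w_*^\top\x_{t_i}+\alpha_{t_i}\xi_{t_i}$, and the update reads
\[
\err_{t+1}=(I-\eta H_t)\,\err_t+\frac\eta b\sum_{i=1}^b\ind{y_{t_i}>\theta_*}\alpha_{t_i}\xi_{t_i}\x_{t_i},
\qquad H_t:=\frac1b\sum_{i=1}^b\ind{y_{t_i}>\theta_*}\x_{t_i}\x_{t_i}^\top .
\]
Define the two averages
\[
h_t:=\frac1b\sum_{i=1}^b\ind{\w_*^\top\x_{t_i}>0}\norm{\x_{t_i}}^2,\qquad
Y_t:=\frac{\eta\theta_*}{b}\sum_{i=1}^b\ind{\w_*^\top\x_{t_i}>0}\,\alpha_{t_i}\norm{\x_{t_i}} .
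\]
They do not involve the $\xi_{t_i}$, so $(h_t,Y_t)$ is independent of the past and has the same law for all $t$. We drop the index $t$ in their moments. We have $\E Y=\eta\theta_*\beta_1$, and pairwise independence gives $\E h^2=A$ and $\E Y^2=\eta^2\theta_*^2B$.

Let $\dir_t:=\err_t/\norm{\err_t}$, or a fixed unit vector if $\err_t=0$, and put
\begin{equation}\label{eq:M}
M_t:=\max\big\{\norm{(I-\eta H_t)\dir_t},\ \eta h_t-1\big\}.
\end{equation}
The triangle inequality and \eqref{eq:sandwich} give $\norm{\err_{t+1}}\le M_t\norm{\err_t}+Y_t$. Hence
\begin{equation}\label{eq:split}
\norm{\err_T}\le M_1\cdots M_{T-1}\,R+z_T,\qquad\text{where } z_1:=0,\quad z_{t+1}:=M_tz_t+Y_t .
\end{equation}

By \eqref{eq:sandwich} we have $0\preceq H_t\preceq h_tI$ and $\E_t[\dir_t^\top H_t\dir_t]\ge\lambda$. The first fact shows that each entry of the maximum in \eqref{eq:M} has square at most $1-2\eta\,\dir_t^\top H_t\dir_t+\eta^2h_t^2$. The second then gives
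\begin{equation}\label{eq:contract}
\E_t[M_t^2]\le\rho^2,\qquad\text{and so}\qquad\E\big[(M_1\cdots M_{T-1})^2\big]\le\rho^{2(T-1)} .
\end{equation}
It remains to show that $\E z_t^2\le s^2$ for all $t$. Then \eqref{eq:rms} follows from \eqref{eq:split} and \eqref{eq:contract} by Minkowski's inequality, and \eqref{eq:goal} follows by Markov's inequality.

{\bf Case I : $\theta_*=0$.} Here $Y_t=0$, so $z_t=0$.

{\bf Case II : $\theta_*>0$.} After multiplication by $\eta$, condition \eqref{eq:cond} says that
\begin{equation}\label{eq:cond2}
\rho^2s^2+2s\,\E Y+\E Y^2\le s^2 .
\end{equation}
Let $N_t:=\max\{1,M_t\}$. The eigenvalues of $I-\eta H_t$ lie in $[1-\eta h_t,1]$, so \eqref{eq:M} gives $N_t=\max\{1,\eta h_t-1\}$. Therefore $c:=\E_t[N_tY_t]$ is a finite constant that depends neither on $t$ nor on the past. This is the purpose of the second entry in \eqref{eq:M}. We shall not need the value of $c$. Next,
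\begin{equation}\label{eq:amgm}
2s^2M_t+2sN_tY_t\le s^2M_t^2+(s+Y_t)^2 ,
\end{equation}
because the right side minus the left side is $(sM_t-s-Y_t)^2$ if $M_t\ge1$, and is $s^2(M_t-1)^2+Y_t^2$ otherwise. By \eqref{eq:contract} and \eqref{eq:cond2}, the right side has conditional expectation at most $2s^2$. Hence $0\le\E_t[M_t]\le1-c/s$.

We now show by induction that $c\,\E z_t\le s\,\E Y$ and $\E z_t^2\le s^2$. Both hold at $t=1$. If they hold at $t$, then $\E_t[M_tY_t]\le c$ and \eqref{eq:cond2} give
\begin{align*}
c\,\E z_{t+1}&\le(1-c/s)\,s\,\E Y+c\,\E Y=s\,\E Y,\\
\E z_{t+1}^2&\le\rho^2\,\E z_t^2+2c\,\E z_t+\E Y^2\le\rho^2s^2+2s\,\E Y+\E Y^2\le s^2 .
\end{align*}
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:KM}}\label{app:KM}

Case I is Theorem \ref{thm:main} with $s=0$. In Case II we take $s=\sqrt F$.

First we compare the constants. Clearly $c_1'=A+1$. The $\beta_j$ are the moments of the random variable $\alpha\ind{\w_*^\top\x>0}\norm{\x}$, so $\beta_1\le\beta_2^{1/2}\le\beta_3^{1/3}$. If $\beta_1\le1$ then $c_2'\ge\beta_2/\beta_1\ge\beta_2$. If $\beta_1>1$ then $\beta_3>1$ and $c_2'\ge\beta_3/\beta_1\ge\beta_2$. In either case $c_2'\ge\beta_2\ge B$.

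The conditions \eqref{eq:gamma} give $\gamma>1$, $\eta<2\lambda/A$ and $F<\epsilon^2\delta$. The definition of $F$ rearranges to $(b_1'-\eta c_1')F=\theta_*^2(c_3'+\eta c_2')$, that is,
\[
2\lambda s^2=\Big(\frac{s^2}{K}+K\theta_*^2\beta_1^2\Big)+\eta\,(c_1's^2+c_2'\theta_*^2).
\]
The first bracket is at least $2\theta_*\beta_1s$, so \eqref{eq:cond} holds.

If $R^2\le\epsilon^2\delta$ then \eqref{eq:goal} already holds at $T=1$. Otherwise
\[
\frac{R}{\epsilon\sqrt\delta-s}=\frac{R\,(\epsilon\sqrt\delta+s)}{\epsilon^2\delta-F}\le\frac{2R^2}{\epsilon^2\delta-F},
\]
so Theorem \ref{thm:main} gives \eqref{eq:goal} as soon as $\rho^{T-1}\le(\epsilon^2\delta-F)/(2R^2)$. \qed

\subsection{Proof of Proposition \ref{prop:floor}}\label{app:floor}

Let $s:=(\epsilon+r_*)/2$ and $V:=As^2+B\theta_*^2$. Condition \eqref{eq:cond} reads $\eta V\le2\lambda s(s-r_*)$, so it holds for small $\eta$, and we may use the notation and the bounds of \ref{app:main}. We apply a standard drift argument to $d_t:=\max\{z_t-s,0\}$.

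Put $\mu:=1-\rho^2=\eta(2\lambda-\eta A)$ and $\Delta_t:=z_{t+1}-z_t=(M_t-1)z_t+Y_t$. By \eqref{eq:contract} we have $\E_t[M_t]\le\rho\le1-\mu/2$, and by \eqref{eq:cond2} we have $\E Y\le\mu s/2$. Hence $\E_t[\Delta_t]\le-\frac\mu2(z_t-s)$. Also $|M_t-1|\le\eta h_t$ and $\E z_t^2\le s^2$, so $\E\Delta_t^2\le2\eta^2V$. Since $d_{t+1}\le|d_t+\Delta_t|$ and $d_1=0$,
\[
\E d_{t+1}^2\le(1-\mu)\,\E d_t^2+2\eta^2V,\qquad\text{and so}\qquad \E d_t^2\le\frac{2\eta V}{2\lambda-\eta A}\quad\text{for all }t .
\]
Let $\tau:=(\epsilon-s)\sqrt\delta/2$. Take $\eta$ so small that the last bound is at most $\tau^2$, and $T$ so large that $\rho^{T-1}R\le\tau$. By \eqref{eq:split} we have $\norm{\err_T}-s\le M_1\cdots M_{T-1}R+d_T$, and the right side has second moment at most $4\tau^2$. Markov's inequality gives $\mathbb P[\norm{\err_T}>\epsilon]\le4\tau^2/(\epsilon-s)^2=\delta$. \qed

\end{document}
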